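# Exact Convergence Rates for Outer Approximation of Minkowski Sums of Matrix Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise sets in data-driven control are often Minkowski sums of $q\times r$ matrix ellipsoids, which must be enclosed in one ellipsoid of small volume. The majorization-minimization (MM) algorithm of Kaminaga and Sasahara is known to approach stationary points under a uniform eigenvalue bound, and its objective has recently been shown to be convex in logarithmic coordinates. This paper removes the eigenvalue bound and determines the speed of convergence. We bound the iteration count in terms of only $q$, $r$, the initial gap, and the tolerance $\varepsilon$. If $d=\gcd(q,r)\ge2$, the worst-case count is asymptotic to $2(d^2-1)/(3\varepsilon)$. For every instance with finite infimum, $t$ times the gap at iteration $t$ tends to the value of a quadratic program. This value vanishes exactly when a minimizer exists, and the iterates then converge geometrically. Finally, one regularized Newton step per iteration gives a data-independent linear rate in all dimensions, at a cost linear in the number of summands.

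## I. INTRODUCTION

Ellipsoids are a classical description of bounded uncertainty in estimation and control. A Minkowski sum of ellipsoids is rarely an ellipsoid, so it is usually replaced by an outer approximation [3]. The same need arises in data-driven control, where the matrix S-lemma requires the noise to lie in a single matrix ellipsoid [4].

Kaminaga and Sasahara [1] reduced the linear matrix inequality (LMI) conditions for this approximation to a family with one scalar parameter per summand. They proposed an MM algorithm for minimizing the volume over this family. Their convergence theorem [1, Theorem 11] assumes a uniform eigenvalue bound and states that the iterates approach the stationary set. Their subsequent paper [2] proves that the objective is convex in the logarithms of the parameters, so that stationary points are global minimizers. It also evaluates the cost of one Newton iteration.

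However, these results do not bound the number of iterations, which might grow with the number $K$ of summands or with the conditioning of the data. We address this question in three steps.

1. Theorem 3 gives an iteration bound in which $K$ and the data enter only through the initial gap. It also gives the exact coefficient of $1/t$ in the gap of every run with finite infimum. No eigenvalue bound is assumed.
2. Theorem 8 shows that the leading constant of the bound is optimal, even under the assumptions of [1] and [2].
3. Theorem 9 shows that a modified iteration avoids this lower bound and needs only $O(\log(1/\varepsilon))$ iterations, uniformly over $K$ and the data.

The closest rate results concern matrix scaling. Indeed, for suitable diagonal data the MM update is the simultaneous row and column scaling of [5]. Data-independent gap estimates for nearly doubly stochastic matrices appear in [6], [7], and coprimality is used in [8] to obtain a linear rate for a frame iteration. Wang [9] proves an $O(1/t)$ rate for the Sinkhorn algorithm, with data-dependent constants, by bounding the vanishing mass by the residual. Lemma 6 contains an analogous step. Holmes [10] finds the exact $1/t$ coefficient for Sinkhorn and Tyler iterations with two blocks. Our formula concerns a different iteration and allows any number of blocks. Its quadratic program is of the kind used in [11] to describe quiver gradient flows. Our Newton step draws on Hessian stability in the maximum norm [12], [13] and on gradient regularization [14], but its analysis involves no bound on the distance to a minimizer.

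Section II recalls the bounding family, and Section III states the problem. Section IV introduces the quantities used in the analysis. Section V proves the convergence theorem, Section VI gives worst-case examples, and Section VII treats the modified iteration. Section VIII concludes.

### Notation

Exponentials and other scalar functions act on vectors entrywise. We write $\mathbf e_k$ for the $k$th unit vector, $\mathbf 1_S$ for the indicator of $S$, and $|I|$ for the length of an interval. For a probability vector $p$, let $\|v\|_p^2=\sum_kp_kv_k^2$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ have their usual meaning, and $\mathrm{KL}$ is relative entropy. A *Laplacian* is a symmetric matrix with zero row sums and nonpositive off-diagonal entries.

## II. PRELIMINARIES

For positive definite $Q\in\mathbb R^{q\times q}$ and $R\in\mathbb R^{r\times r}$, the centered matrix ellipsoid is
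$$\mathcal E^0(Q,R)=\{X\in\mathbb R^{q\times r}\mid X^\top Q^{-1}X\preceq R\}.$$
Its volume is proportional to $\sqrt{\det(R\otimes Q)}$.

Consider the sum $\bigoplus_{k=1}^KF_k\mathcal E^0(Q_k,R_k)G_k$, and put $A_k=F_kQ_kF_k^\top$ and $B_k=G_k^\top R_kG_k$. All positive semidefinite $A_k\in\mathbb R^{q\times q}$ and $B_k\in\mathbb R^{r\times r}$ arise in this way. For $\alpha\in\mathbb R^K_{++}$, let
$$Q(\alpha)=\sum_k\alpha_k^{-1}A_k,\qquad R(\alpha)=\sum_k\alpha_kB_k .$$
Under Assumption 1 below, $\mathcal E^0(Q(\alpha),R(\alpha))$ contains the sum, and every ellipsoid certified by the LMIs contains a member of this family [1, Theorem 6]. As in [1], [2], optimality refers to this family.

## III. PROBLEM FORMULATION

Throughout, we impose only the basic rank condition [1, Assumption 2].

**Assumption 1.** All $A_k$ and $B_k$ are nonzero, $\sum_kA_k\succ0$, and $\sum_kB_k\succ0$.

The objective is
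$$f(\alpha)=r\log\det Q(\alpha)+q\log\det R(\alpha),\qquad f^\star=\inf f .$$
It is invariant under scaling of $\alpha$. The MM algorithm of [1] is
$$\tilde\alpha_k=\sqrt{\frac{r\operatorname{tr}(Q(\alpha^{(t)})^{-1}A_k)}{q\operatorname{tr}(R(\alpha^{(t)})^{-1}B_k)}},\qquad \alpha^{(t+1)}=\frac{r\,\tilde\alpha}{\operatorname{tr}R(\tilde\alpha)}.\tag{1}$$
The analysis in [1] further assumes that $R(\alpha)\otimes Q(\alpha)\succ\lambda_{\min}I$ for all $\alpha$ and some $\lambda_{\min}>0$. This forces a minimizer to exist [1, Lemma 12]. We do not assume it.

For finite $f^\star$, define the gap $g_t=(f(\alpha^{(t)})-f^\star)/(qr)$. Thus $e^{g_t/2}$ is the $qr$th root of the ratio of the current volume to the infimal volume. The worst-case iteration count $N(\Delta,\varepsilon)$ is the supremum of $\min\{t\mid g_t\le\varepsilon\}$ over all $K$, all data, and all initial points with $g_0\le\Delta$. Our aim is to determine the behavior of $g_t$ and of $N$.

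We exclude $q=r=1$, where one step is optimal, and use the constants
$$d=\gcd(q,r),\quad L=\operatorname{lcm}(q,r),\quad m=\min(q,r),\quad n=\max(q,r),$$
$$\tau_d=\tfrac23(d^2-1),\qquad \kappa=\sqrt{2\tau_d},\qquad \Lambda=7qr\bigl(1+\log(m/d)\bigr).$$

## IV. LOGARITHMIC PARAMETERIZATION

### A. Residual of the MM Update

Let $\alpha=e^x$, $\phi(x)=f(e^x)/(qr)$, and $g(x)=\phi(x)-\inf\phi$. With $Q=Q(\alpha)$ and $R=R(\alpha)$, define
$$\hat A_k=\alpha_k^{-1}Q^{-1/2}A_kQ^{-1/2},\qquad \hat B_k=\alpha_kR^{-1/2}B_kR^{-1/2}.$$
These matrices sum to $I_q$ and $I_r$. Hence $a_k=\operatorname{tr}\hat A_k/q$ and $b_k=\operatorname{tr}\hat B_k/r$ form positive probability vectors. Put
$$p=\frac{a+b}2,\qquad \xi_k=\frac{a_k-b_k}{a_k+b_k}\in(-1,1),\qquad \eta=\|\xi\|_p .$$
We call $\eta$ the residual. Differentiation gives $\nabla\phi=b-a$, so $\|\nabla\phi\|_1\le2\eta$, and
$$H:=\nabla^2\phi=2\operatorname{diag}(p)-\Bigl[\tfrac1q\operatorname{tr}(\hat A_k\hat A_l)+\tfrac1r\operatorname{tr}(\hat B_k\hat B_l)\Bigr]_{k,l}.\tag{2}$$
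This is a Laplacian, which is the convexity argument of [2, Theorem 5.1].

Up to scaling of $\alpha$, the update (1) is $x^+=x+\operatorname{artanh}\xi$. We denote the resulting sequence by $x_t$ and write $\eta_t=\eta(x_t)$.

### B. Limiting Distribution

By the Cauchy–Binet formula, $\det Q$ is a positive combination of terms $e^{-\mu^\top x}$. An integer vector $\mu$ occurs exactly when some choice of $\mu_k$ columns from each $A_k^{1/2}$ is a basis of $\mathbb R^q$. Likewise, $\det R$ is a positive combination of terms $e^{\nu^\top x}$. Normalizing the terms defines random vectors $\mu$ and $\nu$ with means $qa$ and $rb$.

Let $\omega$ be the sum of $q$ copies of $\nu$ minus the sum of $r$ copies of $\mu$, all independent. Its law has the form
$$\pi_\omega(x)=c_\omega\exp\bigl(\omega^\top x-f(e^x)\bigr),\qquad\omega\in\Omega,$$
where the finite set $\Omega\subset\mathbb Z^K$ and the numbers $c_\omega>0$ do not depend on $x$. Its mean is $qr\nabla\phi$ and its covariance is $qrH$. The conditional law of the copies given $\omega$ does not depend on $x$. Therefore $p(x)$ is a fixed linear function of $\pi(x)$.

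The following is a form of Csiszár's identity [15].

**Proposition 2.** If $f^\star>-\infty$, there is a unique distribution $\pi^\star$ on $\Omega$ such that $\mathrm{KL}(\pi^\star\|\pi(x))=qr\,g(x)$ for all $x$. Its mean is zero.

*Proof.* Along the minimizers of $\phi(x)+\|x\|_2^2/j$, we have $\nabla\phi\to0$ as $j\to\infty$. A limit point $\pi^\star$ of the corresponding distributions has mean zero, so $\mathrm{KL}(\pi^\star\|\pi(x))-f(e^x)$ is constant. The infimum of the relative entropy is zero, so this constant is $-f^\star$. Uniqueness follows from Pinsker's inequality. ∎

Let $p^\star$ be the image of $\pi^\star$ under the linear function above. Pinsker's inequality gives
$$\pi(x)=\pi^\star+O(\sqrt{g(x)}),\qquad p(x)=p^\star+O(\sqrt{g(x)}).\tag{3}$$
Let $\Omega_0$ be the support of $\pi^\star$ and let $\Omega_1=\Omega\setminus\Omega_0$. Define
$$\tau=\min_{v\in\mathbb R^K}\bigl\{2\|v\|_{p^\star}^2\ \big|\ \omega^\top v=0\ (\omega\in\Omega_0),\ \ \omega^\top v\le-1\ (\omega\in\Omega_1)\bigr\}.\tag{4}$$
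This number depends only on the data. Lemma 6 shows that the minimum exists.

## V. CONVERGENCE OF THE MM ALGORITHM

**Theorem 3.** Let Assumption 1 hold. From any initial point, $f(\alpha^{(t)})$ decreases monotonically to $f^\star$. If $f^\star=-\infty$, every iteration reduces $\phi$ by at least $1/(2L^2)$. Otherwise, the following statements hold.

(a) For $0<\varepsilon<g_0$, we have $g_t\le\varepsilon$ whenever
$$t\ \ge\ 4L^2g_0+\Lambda\log\frac{g_0}{\varepsilon}+\frac{2(d^2-1)}{3\varepsilon}.\tag{5}$$

(b) $\lim_{t\to\infty}t\,g_t=\tau$, and $\tau$ is a rational number in $[0,\tau_d]$.

(c) $\tau=0$ if and only if $f$ has a minimizer. In that case, $\alpha^{(t)}$ converges to a single global minimizer, and both $\alpha^{(t)}$ and $g_t$ converge geometrically.

In particular, the assumptions of [1, Theorem 11] imply both (5) and geometric convergence of the iterates. We prove (a) first and then use it for (b) and (c).

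### A. Uniform Iteration Bound

We begin with the effect of one step. The sharp constant requires both the old and the new residual in the descent inequality.

**Lemma 4.** For every $x$,
$$\phi(x)-\phi(x^+)\ge\eta(x)^2+\eta(x^+)^2,\tag{6}$$
$$\|\xi(x^+)\|_\infty\le n\|\nabla\phi(x)\|_1.\tag{7}$$

*Proof.* A superscript $+$ denotes evaluation at $x^+$. Put $\gamma_k=\sqrt{a_kb_k}$ and
$$M_A=\sum_k\frac{\gamma_k}{a_k}\hat A_k,\qquad M_B=\sum_k\frac{\gamma_k}{b_k}\hat B_k .$$
Then $\phi^+-\phi=\frac1q\log\det M_A+\frac1r\log\det M_B$.

Let $(\lambda_i,z_i)$ be orthonormal eigenpairs of $M_A$. The nonnegative numbers $\rho_{ik}=\gamma_kz_i^\top\hat A_kz_i/(qa_k\lambda_i)$ satisfy
$$\sum_k\rho_{ik}=\frac1q,\qquad\sum_i\rho_{ik}=a_k^+,\qquad\sum_i\rho_{ik}\lambda_i=\gamma_k .$$
Jensen's inequality gives $\frac1q\log\det M_A\le\sum_ka_k^+\log(\gamma_k/a_k^+)$. Adding the same inequality for $M_B$, we obtain
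$$\phi-\phi^+\ge2\sum_kp_k^+\log\frac{p_k^+}{\gamma_k}+\sum_kp_k^+\psi(\xi_k^+),$$
where $\psi(u)=(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$. The second term is at least $(\eta^+)^2$. The first is at least
$$2\sum_k(p_k^+-\gamma_k)=2\sum_kp_k\Bigl(1-\sqrt{1-\xi_k^2}\Bigr)\ge\eta^2 .$$
This proves (6).

For (7), we may suppose that $\theta:=n\|a-b\|_1\le1$. Since $\gamma_k$ lies between $a_k$ and $b_k$,
$$\|M_A-I\|_2+\|M_B-I\|_2\le q\|\gamma-a\|_1+r\|\gamma-b\|_1\le\theta .$$
The ratios $\gamma_k/a_k^+$ and $\gamma_k/b_k^+$ are weighted averages of the eigenvalues of $M_A$ and $M_B$, respectively. They differ by at most $\theta$, and their sum is at least $2-\theta$. Hence $|\xi_k^+|\le\theta/(2-\theta)\le\theta$. ∎

The next lemma bounds the gap by the residual, uniformly over the data. It also provides a computable stopping criterion.

**Lemma 5.** If $\eta=\eta(x)\le1/(2L)$, then $f^\star>-\infty$ and $g(x)\le\kappa\eta+\Lambda\eta^2$.

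*Proof.* We bound $\phi(x)-\phi(x+v)$ for an arbitrary $v$. By symmetry, assume $q\ge r$. Relabel the summands so that $v_1\le\dots\le v_K$.

Divide $[0,1]$ into consecutive intervals of lengths $p_k$, and regard $v$ and $\xi$ as step functions. Then $\int\xi=0$ and $\int\xi^2=\eta^2$, so $\Xi(s)=\int_0^s\xi$ satisfies $|\Xi|\le\eta/2$. The maps $T_\pm(s)=s\pm\Xi(s)$ are increasing bijections of $[0,1]$. They send the $k$th interval to intervals of lengths $a_k$ and $b_k$, respectively. Define
$$I_i=T_+^{-1}\bigl[\tfrac{i-1}q,\tfrac iq\bigr],\qquad J_j=T_-^{-1}\bigl[\tfrac{j-1}r,\tfrac jr\bigr],$$
$$X_i=q\int_{I_i}e^{-v}(1+\xi),\qquad Y_j=r\int_{J_j}e^{v}(1-\xi).$$

*Step 1: Reduction to intervals.* Let $\Pi$ be an orthogonal projector of rank $i$. The numbers $\operatorname{tr}(\Pi\hat A_k)$ lie in $[0,qa_k]$ and sum to $i$. Since $e^{-v_k}$ is nonincreasing,
$$\operatorname{tr}\Bigl(\Pi\sum_ke^{-v_k}\hat A_k\Bigr)\le X_1+\dots+X_i,$$
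with equality for $i=q$. The same argument applies to $\sum_ke^{v_k}\hat B_k$ and the $Y_j$ in reverse order. Proposition A in the Appendix yields
$$\phi(x+v)-\phi(x)\ge\frac1q\sum_i\log X_i+\frac1r\sum_j\log Y_j .\tag{8}$$

Call $[\frac{i-1}q,\frac iq]\cap[\frac{j-1}r,\frac jr]$ a *cell* if its length $w_{ij}$ is positive. Distinct grid points are at least $1/L$ apart, so $w_{ij}\ge1/L$. For each cell, put
$$D_{ij}=I_i\cap J_j,\qquad u_{ij}=w_{ij}-\int_{D_{ij}}(1-\xi^2).$$
Each endpoint moves by at most $\eta/2$, and $\eta\le1/4$. Hence
$$|u_{ij}|\le\eta+\eta^2\le\tfrac54\eta\le\tfrac58w_{ij}.\tag{9}$$

Restrict the integrals in $X_i$ and $Y_j$ to the sets $D_{ij}$, and apply Jensen's inequality with weights $qw_{ij}$ and $rw_{ij}$. Then apply the Cauchy–Schwarz inequality on each $D_{ij}$. With sums taken over cells, the right side of (8) is at least
$$2\sum w_{ij}\log\Bigl(\frac1{w_{ij}}\int_{D_{ij}}\sqrt{1-\xi^2}\Bigr)\ge2\sum w_{ij}\log\Bigl(1-\frac{u_{ij}}{w_{ij}}\Bigr).$$
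Since $-\log(1-y)\le y+y^2$ for $y\le5/8$,
$$\phi(x)-\phi(x+v)\le2\sum u_{ij}+2\sum\frac{u_{ij}^2}{w_{ij}} .\tag{10}$$

*Step 2: The linear term.* The two grids share the interior points $l/d$ for $1\le l<d$. Put $s_l^\pm=T_\pm^{-1}(l/d)$. Since $\eta<1/L$, distinct grid points retain their order after displacement. Thus the sets $D_{ij}$ cover $[0,1]$ except for the intervals between $s_l^+$ and $s_l^-$, and
$$\sum u_{ij}\le\eta^2+\sum_l|\Xi(s_l^+)|+\sum_l|\Xi(s_l^-)| .$$

Fix either sign and let $\chi_l=\mathbf 1_{[0,s_l]}-s_l$. Then $\Xi(s_l)=\int\xi\chi_l$, and all inner products $\int\chi_l\chi_{l'}$ are nonnegative. Therefore $\sum_l|\Xi(s_l)|\le\eta\|\sum_l\chi_l\|_{L^2}$. Moreover,
$$\begin{aligned}\Bigl\|\sum_l\chi_l\Bigr\|_{L^2}^2&\le\int\Bigl(\sum_l\mathbf 1_{[0,s_l]}-\frac{d-1}2\Bigr)^2\\&=\frac{d^2-1}{12}+\sum_l(d-2l)\Bigl(s_l-\frac ld\Bigr)\le\frac{\kappa^2}{16}(1+3\eta),\end{aligned}$$
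where we used $\sum_l|d-2l|\le(d^2-1)/2$. It follows that
$$2\sum u_{ij}\le\kappa\eta+\bigl(\tfrac32\kappa+2\bigr)\eta^2.\tag{11}$$

*Step 3: The quadratic term.* Suppose that a cell has no endpoint among $1/r,\dots,(r-1)/r$. Then $w_{ij}=1/q$ and $D_{ij}=I_i$. Hence $u_{ij}=\int_{I_i}\xi(1+\xi)$ and $u_{ij}^2\le2w_{ij}\int_{I_i}\xi^2$. These cells contribute at most $2\eta^2$ to $\sum u_{ij}^2/w_{ij}$.

Let $\theta$ be the fractional part of $jq/r$, where $0<j<r$. The two cells adjacent to $j/r$ have lengths $\theta/q$ and $(1-\theta)/q$ if $\theta\ne0$. Otherwise both have length $1/q$. With $r'=r/d$, each value $1/r',\dots,(r'-1)/r'$ of $\theta$ occurs $d$ times, and zero occurs $d-1$ times. Over these cells,
$$\sum\frac1{w_{ij}}\le2qr\sum_{l=1}^{r'-1}\frac1l+2q(d-1)\le2qr(1+\log r')-2q .$$
Together with (9), this gives
$$2\sum\frac{u_{ij}^2}{w_{ij}}\le\bigl(4+\Lambda-\tfrac{25}4q\bigr)\eta^2 .\tag{12}$$
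Since $q\ge2$, we have $\frac32\kappa+6\le(\sqrt3+3)q<\frac{25}4q$. Substituting (11) and (12) into (10) completes the proof. ∎

*Proof of the first assertions of Theorem 3 and of (a).* Monotonicity follows from (6). If $f^\star=-\infty$, Lemma 5 shows that $\eta>1/(2L)$ everywhere, and (6) gives the stated decrease.

Let $f^\star$ be finite. For $g>0$, define
$$h(g)=\frac{g^2}{\kappa^2+2\Lambda g},\qquad\Psi(g)=4L^2g+\Lambda\log g-\frac{\tau_d}g .$$
The function $h$ is convex, and $\Psi'=4L^2+1/(2h)$. Lemma 5 implies that $\eta^2\ge h(g)$ whenever $\eta\le1/(2L)$. This is immediate if $g\le\Lambda\eta^2$, and otherwise follows by squaring $g-\Lambda\eta^2\le\kappa\eta$.

Suppose $g_{t+1}>0$, and put $\ell=g_t-g_{t+1}$. If $\eta_t$ or $\eta_{t+1}$ exceeds $1/(2L)$, then $4L^2\ell\ge1$ by (6). Otherwise $\ell\ge h(g_t)+h(g_{t+1})$, and the Cauchy–Schwarz inequality and convexity give
$$\int_{g_{t+1}}^{g_t}\frac{dg}{2h(g)}\ge\frac{\ell^2}{\int_{g_{t+1}}^{g_t}2h(g)\,dg}\ge\frac{\ell}{h(g_t)+h(g_{t+1})}\ge1 .$$
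In both cases, $\Psi(g_t)-\Psi(g_{t+1})\ge1$. Thus $t\le\Psi(g_0)-\Psi(g_t)$ whenever $g_t>0$. This proves (a), and hence $g_t\to0$. Multiplying the last inequality by $g_t$ also gives
$$\limsup_{t\to\infty}t\,g_t\le\tau_d.\tag{13}$$
∎

### B. Exact Asymptotic Rate

In this subsection $f^\star$ is finite, and implied constants may depend on the data and the initial point. We first relate (4) to the trajectory.

**Lemma 6.** Problem (4) has an optimal solution $v$, and as $t\to\infty$,
$$\|x_t\|_{p^\star}\ge\|v\|_{p^\star}\log t-O(1),\tag{14}$$
$$g_t\le2\|v\|_{p(x_t)}\,\eta_t+O(\eta_t^2).\tag{15}$$

*Proof.* Write $x_t=y_t+z_t$ with $y_t\in\operatorname{span}\Omega_0$ and $z_t\perp\Omega_0$. By (3), $\omega^\top x_t$ converges for every $\omega\in\Omega_0$. Hence $y_t$ converges to some $y^\star$. Put
$$f_0(y)=\log\sum_{\omega\in\Omega_0}c_\omega e^{\omega^\top y},\qquad\theta_t=\sum_{\omega\in\Omega_1}\pi_\omega(x_t).$$
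Then $\theta_t\to0$ and
$$qr\,g_t=f_0(y_t)-f^\star-\log(1-\theta_t).\tag{16}$$

At $y^\star$, the convex function $f_0$ has value $f^\star$ and gradient zero. Its Hessian there is $\sum_\omega\pi_\omega^\star\omega\omega^\top$, which is positive definite on $\operatorname{span}\Omega_0$. Since $\nabla f_0(y_t)=qr\nabla\phi(x_t)+O(\theta_t)$, we obtain
$$0\le f_0(y_t)-f^\star=O(\|\nabla f_0(y_t)\|_2^2)=O(\eta_t^2+\theta_t^2).\tag{17}$$

By (13), (16), and (17), $\theta_t\le qr\,g_t=O(1/t)$. Thus there is a constant $C$ such that
$$\omega^\top z_t=\log\pi_\omega(x_t)+O(1)\le C-\log t\qquad(\omega\in\Omega_1).$$
For large $t$, the vector $z_t/(\log t-C)$ is therefore feasible for (4). An optimal $v$ exists by Proposition B. Its optimality gives (14), because $y_t$ is bounded.

Finally, feasibility of $v$ gives
$$\theta_t\le-\sum_\omega\pi_\omega(x_t)\,\omega^\top v=-qr\,v^\top\nabla\phi(x_t)\le2qr\|v\|_{p(x_t)}\eta_t .$$
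Substitution into (16) and (17) proves (15). ∎

**Lemma 7.** The number $\tau$ is rational. The conditions $\tau=0$, $\Omega_1=\emptyset$, and existence of a minimizer of $f$ are equivalent.

*Proof.* The matrix $\sum_\omega\pi^\star_\omega\omega\omega^\top=\lim_t qrH(x_t)$ is a Laplacian. Its kernel $\Omega_0^\perp$ consists of the vectors that are constant on each connected component $S$ of its graph. For such a component, along $x_t$,
$$\operatorname{Var}(\mathbf 1_S^\top\omega)=q\operatorname{Var}(\mathbf 1_S^\top\nu)+r\operatorname{Var}(\mathbf 1_S^\top\mu)\to0 .$$
The variable $\mathbf 1_S^\top\mu$ is integer-valued, so its limiting mean $q\,\mathbf 1_S^\top p^\star$ is an integer. With one variable per component, (4) therefore has rational coefficients. Proposition B shows that $\tau$ is rational.

If $x^\star$ minimizes $\phi$, then $\pi^\star=\pi(x^\star)$, so $\Omega_1=\emptyset$. If $\Omega_1=\emptyset$, then $\tau=0$, and the point $y^\star$ in the preceding proof minimizes $\phi$.

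It remains to consider $\tau=0$. An optimal $v$ then vanishes on the support $S^\star$ of $p^\star$. Choose $\omega\in\Omega_0$ and decompose it into exponents $\nu$ and $\mu$. By the definition of $p^\star$, these exponents are supported in $S^\star$.

Let $k\notin S^\star$. Exchanging a nonzero column of $A_k^{1/2}$ into the basis of one exponent $\mu$ shows that $\omega-\mathbf e_k+\mathbf e_l\in\Omega$ for some $l\in S^\star$. Using $B_k$ instead gives $\omega+\mathbf e_k-\mathbf e_{l'}\in\Omega$ for some $l'\in S^\star$. Since $v$ has nonpositive inner product with every element of $\Omega$, we get $v_k=0$. Thus $v=0$, which is feasible only if $\Omega_1=\emptyset$. ∎

*Proof of Theorem 3(b) and (c).* Suppose first that $\tau=0$. Then $v=0$, and (15) gives $g_t=O(\eta_t^2)$. By (6), $g_t$ and $\eta_t$ decay geometrically. The vector $p^\star=p(y^\star)$ is positive, so $\|x_{t+1}-x_t\|_2=O(\eta_t)$. Hence $x_t$ converges geometrically to a minimizer, and so does $\alpha^{(t)}$. Together with Lemma 7, this proves (c), and (b) in this case.

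Now suppose $\tau>0$, so that all $g_t$ are positive. Put $\sigma=\|v\|_{p^\star}=\sqrt{\tau/2}$. Since $\eta_t^2\le g_t=O(1/t)$, relations (3) and (15) give $g_t\le2\sigma\eta_t(1+O(t^{-1/2}))$. By (6),
$$\frac1{g_{t+1}}-\frac1{g_t}\ge\frac{2\eta_t\eta_{t+1}}{g_tg_{t+1}}\ge\frac1\tau-O(t^{-1/2}).$$
Summation yields
$$g_t\le\frac\tau t+O(t^{-3/2}).\tag{18}$$

For the lower bound, we estimate the length of the trajectory. On the support of $p^\star$, we have $p_k^\star/p_k(x_t)=1+O(t^{-1/2})$ and $\xi_k(x_t)=O(\eta_t)$. Hence
$$\|x_{t+1}-x_t\|_{p^\star}\le\eta_t\bigl(1+O(t^{-1/2})\bigr).$$
The series $\sum_t\eta_tt^{-1/2}$ converges, because (6) gives $\sum_{t\le s<2t}\eta_s\le\sqrt{tg_t}=O(1)$. With $\bar\eta_s=(\eta_s+\eta_{s+1})/2$, it follows from (14) that
$$\sum_{s=1}^t\bar\eta_s\ge\sigma\log t-O(1).$$
Moreover, $g_s-g_{s+1}\ge2\bar\eta_s^2\ge4\sigma\bar\eta_s/s-2\sigma^2/s^2$. Therefore
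$$\sum_{s=1}^tg_s\ge\sum_{s=1}^ts(g_s-g_{s+1})\ge\tau\log t-O(1).$$

Thus the partial sums of $\sum_s(\tau/s-g_s)$ are bounded above. Its negative terms are summable by (18), so the series converges. For each $\beta>0$, monotonicity now gives
$$\beta\,t\,g_t\ge\sum_{t<s\le(1+\beta)t}g_s\ \longrightarrow\ \tau\log(1+\beta).$$
Dividing by $\beta$, letting $\beta\downarrow0$, and using (18), we obtain $tg_t\to\tau$. Finally, $\tau\le\tau_d$ by (13). ∎

## VI. WORST-CASE EXAMPLES

We next show that the last term of (5) is exact. For $d\ge3$, its first term is also optimal up to an absolute constant.

**Theorem 8.** For all $q,r$ and every $\Delta>0$,
$$\lim_{\varepsilon\downarrow0}\varepsilon N(\Delta,\varepsilon)=\tfrac23(d^2-1).$$
If $d\ge3$, then also $N(\Delta,\varepsilon)\ge\frac38L^2(\Delta-\varepsilon)$. Both statements remain true if all $A_k$ and $B_k$ are required to be positive definite.

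*Proof.* The upper bound follows from (5), which settles the limit for $d=1$.

Let $d\ge2$. Split $I_q$ into mutually orthogonal projectors $\Pi_1,\dots,\Pi_d$ of equal rank, and split $I_r$ likewise into $\Pi_1',\dots,\Pi_d'$. Take $K=2d-1$ and
$$(A_{2j-1},B_{2j-1})=(\Pi_j,\Pi_j'),\qquad(A_{2j},B_{2j})=(\Pi_j,\Pi_{j+1}').$$
Then
$$\phi(x)=\frac1d\sum_{k=1}^{2d-2}\log(1+e^{x_k-x_{k+1}}).$$
Here $f^\star=0$ and $\Omega_0=\{0\}$, and the constraints of (4) reduce to $v_{k+1}-v_k\ge1$. Letting all $x_k-x_{k+1}\to-\infty$ shows that $p^\star$ is uniform on the odd indices. The minimum in (4) is attained when the odd entries of $v$ are centered and have spacing 2. Thus $\tau=8(d^2-1)/12=\tau_d$. Theorem 3(b), applied from a point with $g_0<\Delta$, gives the matching lower bound.

Let $d\ge3$. By Bézout's identity, $[0,1/d]$ contains points $i/q$ and $j/r$ with $i/q-j/r=1/L$. After shifting both by $\lfloor(d-1)/2\rfloor/d$, we may assume that they lie in $[1/4,3/4]$. Take $K=2$ with $A_1$ a projector of rank $i$, $A_2=I-A_1$, $B_1=I$, and $B_2$ a projector of rank $r-j$. With $\theta=j/r$ and $y=x_1-x_2$ the difference of the two coordinates,
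$$\phi=-\frac yL+(1-\theta)\log(1+e^y),\qquad a_1=\theta+\frac1L,\qquad b_1=\frac{\theta+e^y}{1+e^y}.$$
There is a unique minimizer in $y$, and every positive gap occurs to its left. The update is
$$y^+=y+\frac12\log\frac{a_1(1-b_1)}{(1-a_1)b_1}=y-\frac12\log(\theta+e^y)+\text{const}.$$
This map is increasing, so an orbit starting to the left of the minimizer stays there. In that region, $\theta<b_1\le a_1$. Hence $|d\phi/dy|\le1/L$ and $0\le y^+-y\le8/(3L)$. By convexity, each step reduces the gap by at most $8/(3L^2)$. Letting $g_0\uparrow\Delta$ proves the second statement.

Finally, replace all $A_k,B_k$ by $A_k+\delta I,B_k+\delta I$. As $\delta\downarrow0$, the objectives decrease pointwise to $\phi$, so their infima converge to $\inf\phi$. Each fixed iterate is continuous in $\delta$. The strict inequalities $g_0<\Delta$ and $g_t>\varepsilon$ therefore persist for small $\delta$. ∎

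Positive definite data satisfy the assumptions of both [1] and [2]. Those assumptions therefore do not improve the leading term of the worst-case count.

## VII. MODIFIED ITERATION WITH A UNIFORM LINEAR RATE

Theorem 8 shows that the $1/\varepsilon$ term can be removed only by changing the algorithm. At a point $x$, put $\zeta=\|\xi\|_\infty$. If $\zeta=0$, the point is optimal and is kept. Otherwise, solve
$$\bigl(H+8\zeta\operatorname{diag}(p)\bigr)s=-\nabla\phi(x)\tag{19}$$
and move to the MM update $(x+s)^+$.

By (2), the matrix in (19) is a positive diagonal matrix minus a Gram matrix of rank at most $q^2+r^2$. The Woodbury identity therefore gives a cost of $O(Kn^4+n^6)$ per iteration. No line search is needed.

**Theorem 9.** Let Assumption 1 hold and let $f^\star>-\infty$. For $0<\varepsilon\le1$, the gaps of the modified iteration satisfy $g_t\le\varepsilon$ whenever
$$t\ge24n^2L\,g_0+60n^2m\log(3/\varepsilon).$$

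The proof rests on the following estimate for one Newton step.

**Lemma 10.** The step (19) satisfies $\delta:=\phi(x)-\phi(x+s)\ge0$ and
$$\|\nabla\phi(x+s)\|_1\le\sqrt{8\zeta\delta}+3\delta .$$

*Proof.* Completing the square in $Z\in\mathbb R^{r\times r}$ shows that the second derivative of $\log\det R(e^x)$ in direction $u$ equals
$$\min_Z\sum_k\alpha_k\operatorname{tr}\bigl(R^{-1}(u_kI-Z)B_k(u_kI-Z)^\top\bigr).$$
Replacing $x$ by $x+z$ changes $\alpha_k$ and $R^{-1}$ by factors of at most $e^{\|z\|_\infty}$ in either direction. The same argument applies to $Q$. Hence $H(x+z)\preceq e^{2\|z\|_\infty}H(x)$, and differentiation along $\pm z$ gives
$$|\nabla^3\phi(x)[u,u,z]|\le2\|z\|_\infty\,u^\top H(x)u .\tag{20}$$

At a largest entry $s_k$, the Laplacian property gives $(Hs)_k\ge0$. Thus (19) implies $8\zeta s_k\le2\xi_k$. The same argument at a smallest entry shows that $\|s\|_\infty\le1/4$. Since $\int_0^1(1-u)e^{u/2}du<3/5$, Taylor's formula and (19) yield
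$$\delta\ge8\zeta\|s\|_p^2+\tfrac25s^\top Hs .$$
Taylor's formula for the gradient, together with (20), gives
$$\|\nabla\phi(x+s)\|_1\le\|\nabla\phi(x)+Hs\|_1+\tfrac65s^\top Hs\le8\zeta\|s\|_p+\tfrac65s^\top Hs .$$
The last two inequalities prove the claim. ∎

*Proof of Theorem 9.* Let $\zeta_t$ and $\delta_t$ refer to iteration $t$. By (6), $g_{t+1}\le g_t-\delta_t$. By (7), Lemma 10, and $n\ge2$,
$$\zeta_{t+1}\le n\sqrt{8\zeta_t\delta_t}+3n\delta_t\le\tfrac12\zeta_t+6n^2\delta_t .$$
Hence $W_t=g_t+\zeta_t/(6n^2)$ satisfies
$$W_{t+1}\le W_t-\frac{\zeta_t}{12n^2}.$$
In particular, at most $24n^2Lg_0+4L$ iterations have $\zeta_t>1/(2L)$.

At all other iterations, $\eta_t\le\zeta_t\le1/(2L)$, and Lemma 5 applies. Since $\kappa\le1.2m$ and $\Lambda/(2L)\le3.5m$, we obtain $W_t\le5m\zeta_t\le5/2$. Each such iteration multiplies $W_t$ by at most $1-1/(60n^2m)$. Thus $W_t\le\varepsilon$ once at least $60n^2m\log(5/(2\varepsilon))$ of them have occurred. The claim follows because $4L\le60n^2m\log(6/5)$. ∎

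## VIII. CONCLUSION

We determined the convergence rate of the MM algorithm for bounding Minkowski sums of matrix ellipsoids under the basic rank condition alone. Its iteration count admits a bound independent of the number of summands, with optimal leading constant $2(d^2-1)/3$. The coefficient of $1/t$ for each instance is the value of a quadratic program. A regularized Newton step removes the $1/\varepsilon$ term while keeping the cost linear in $K$. All counts assume exact arithmetic, and we do not claim that $\Lambda$ or the dimension dependence in Theorem 9 is optimal.

## APPENDIX

The first fact combines Ky Fan's maximum principle with the Schur concavity of $\sum_i\log X_i$ [16].

**Proposition A.** Let $M\in\mathbb R^{q\times q}$ be positive definite and let $X_1\ge\dots\ge X_q>0$. Suppose that $\operatorname{tr}(\Pi M)\le X_1+\dots+X_i$ for every $i$ and every orthogonal projector $\Pi$ of rank $i$, with equality for $i=q$. Then $\det M\ge\prod_iX_i$.

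**Proposition B.** A nonnegative convex quadratic function attains its minimum on every nonempty polyhedron [17]. If all coefficients are rational, the minimum is rational.

The last assertion holds because, once an optimal active set is fixed, the optimality conditions form a feasible system of rational linear equations and inequalities.
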